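# On the Critical Smoothness for Global Partial Calmness of Compact Polynomial Bilevel Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minchenko and Berezhnov proved that the value function penalty is globally exact for every Lipschitz upper level objective if the lower level problem is a linear program in which only the right-hand side depends on the leader. We ask how smooth the objective must be when the other coefficients vary too. We assume that the constraints and the lower level objective are polynomial and that the constraints define a compact set. The *critical smoothness* is the infimum of all $s\ge1$ such that the penalty is globally exact for every objective of Hölder smoothness $s$. We prove that its possible values are exactly the algebraic numbers in $[1,2]$, the rational numbers greater than $2$, and $\infty$. Each value is attained by a program whose lower level problem is linear in a single variable and has a unique solution. We also give a program with quadratic data whose penalty is exact for every real analytic objective, but not for every infinitely differentiable one.

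**Keywords:** bilevel programming, partial calmness, exact penalization, Hölder classes, semialgebraic sets.

**AMS subject classifications:** 90C30, 90C31, 91A65, 14P10

## 1 Introduction

In a bilevel program the leader chooses $x\in R^n$, and the follower answers with a solution $y\in R^m$ of a problem depending on $x$. We study the problem (BLPP):

$$G(x,y)\to\min,\quad x\in X=\{x\mid g_j(x)\le0,\ j\in J\},\tag{1.1}$$

$$y\in S(x)=\operatorname{Argmin}\{f(x,y)\mid y\in F(x)\},\tag{1.2}$$

where $F(x)=\{y\mid h_i(x,y)\le0,\ i\in I\}$ and the sets $I,J$ are finite. Let $\varphi(x)$ be the optimal value in (1.2). Write $z=(x,y)$ and

$$D=\{z\mid x\in X,\ y\in F(x)\},\quad h_0(z)=f(x,y)-\varphi(x),\quad C=\{z\in D\mid h_0(z)=0\}.$$

Then (BLPP) is the minimization of $G$ on $C$ [Outrata, 1988]. It is *partially calm* at a local solution if that point is a local minimizer of $G+\mu h_0$ on $D$ for some $\mu>0$ [Ye, 1995]. We say that the penalty is *exact for* $G$ if, for some $\mu>0$,

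$$G(z)+\mu h_0(z)\ge\inf_C G\quad\text{for all }z\in D.\tag{1.3}$$

When (BLPP) has a global solution, (1.3) says that this solution also solves the penalized problem globally.

Minchenko and Berezhnov [Minchenko, 2017] proved global exactness for all Lipschitz $G$ when

$$f(x,y)=\langle a_0,y\rangle,\qquad h_i(x,y)=\langle a_i,y\rangle+b_i(x)\tag{1.4}$$

with constant vectors $a_0,a_i$. They also obtained a local result from lower semicontinuity of $S$ and a constant rank condition. Weaker rank conditions were used in [Bednarczuk et al., 2020] and [Mehlitz, 2022]. All these results rest on error bounds, and for Lipschitz objectives this is unavoidable. Indeed, (1.3) holds for all such $G$ if and only if $d(z,C)\le Mh_0(z)$ on $D$ for some $M$. Sufficiency is the penalization principle of [Clarke, 1983], and necessity follows by taking $G=-d(\cdot,C)$.

If the vectors in (1.4) depend on $x$, partial calmness can fail even for polynomial $G$. This was shown in [Mehlitz et al., 2021], correcting a statement of [Dempe, 2013]; see also [Henrion, 2011]. For compact polynomial problems with continuous $\varphi$, exactness is restored by replacing $h_0$ with a power of it (cf. [Luo et al., 1996]). The best power for Lipschitz objectives is given by a Łojasiewicz exponent, and such exponents are rational [Bochnak, 1975].

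We keep the penalty $h_0$ and restrict the objective instead. For $s\ge1$ put $k=\lceil s\rceil-1$. Let $\mathrm{Lip}^s$ be the class of $C^k$ functions on $R^{n+m}$ whose derivatives of order $k$ are locally Hölder continuous with exponent $s-k$. Thus $\mathrm{Lip}^1$ consists of the locally Lipschitz functions, and $\mathrm{Lip}^2=C^{1,1}$. Consider the property

$$\text{the penalty is exact for every }G\in\mathrm{Lip}^s.\tag{$E_s$}$$

It becomes weaker as $s$ grows. We call

$$\sigma=\inf\{s\ge1\mid (E_s)\text{ holds}\}\in[1,\infty]$$

the *critical smoothness*. Throughout the paper we assume:

$$f,\ g_j,\ h_i\ (i\in I)\text{ are polynomials, and }D\text{ is nonempty and compact.}\tag{H}$$

The error bounds above correspond to $\sigma=1$, and counterexamples with polynomial $G$ correspond to $\sigma=\infty$. We prove that the set of all values of $\sigma$ under (H) is

$$\{\text{algebraic numbers in }[1,2]\}\ \cup\ \{\text{rational numbers}>2\}\ \cup\ \{\infty\}.\tag{1.5}$$

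All of them occur with a lower level problem that is linear in one variable. To our knowledge, the values between the two extremes have not been studied before.

Section 2 gives a criterion for $(E_s)$. In Section 3 we show that $\sigma$ belongs to (1.5), and in Section 4 we realize every value. Section 5 treats constraints of the form (1.4) with one variable cost coefficient. Even there $\sigma$ can be finite and arbitrarily large, and analytic objectives can behave differently from $C^\infty$ ones.

Several ideas come from elsewhere. Testing constraints against a whole class of objectives goes back to [Gould, 1971], and the gluing in Section 2 follows [Whitney, 1934]. Section 3 uses the piecewise linear structure of orders of semialgebraic arcs, as in [Alessandrini, 2013] and [Allamigeon et al., 2020]. The irrational values arise in the same way as growth factors in the model of [von Neumann, 1945]. Surrounding an eigenvector by rational vectors, as in Lemma 4.1, is familiar from [Lind, 1984].

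We denote by $|\cdot|$ the Euclidean norm and by $B$ the open unit ball. Inequalities between vectors are componentwise, and an equality constraint stands for two inequalities. In estimates, $K$ is a positive constant that may be enlarged from line to line. When proving (1.3) we always normalize $\inf_CG=0$.

## 2 A Criterion for Global Exactness in Hölder Classes

Fix a $C^\infty$ function $\chi:R^{n+m}\to[0,1]$ with compact support in $B$ such that $\chi=1$ on $\frac12B$.

**Lemma 2.1.** *Let $s>1$ and $k=\lceil s\rceil-1$. Let the balls $z^j+\rho_jB$ be pairwise disjoint, with $\rho_j\to0$, and put $\chi_j(w)=\chi((w-z^j)/\rho_j)$. Suppose that the functions*

$$\omega\mapsto\rho_j^{-s}R_j(z^j+\rho_j\omega)$$

*are bounded in the norm of $C^{k,s-k}(B)$ uniformly in $j$. Then $\sum_j\chi_jR_j\in\mathrm{Lip}^s$.*

*Proof.* By scaling, the $C^k$ norm of $\chi_jR_j$ is $O(\rho_j^{s-k})$, and its derivatives of order $k$ have a Hölder constant $K$ independent of $j$. The supports are disjoint, so the series converges in $C^k$. Any two points lie in at most two supports, so the derivatives of order $k$ of the sum have Hölder constant at most $2K$. ∎

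**Theorem 2.1.** *Let $s>1$, $k=\lceil s\rceil-1$ and $\theta=\min\{s,2\}$. Then $(E_s)$ fails if and only if there exist $z^0\in D$, a polynomial $T$ of degree at most $k$ and a number $K>0$ with the following properties:*

*(a) $T(w)+K|w-z^0|^s\ge0$ for all $w\in C$;*

*(b) for every $\varepsilon>0$ there exist $z\in D$, $\eta\in R$ and $\xi\in R^{n+m}$ such that $r=|z-z^0|\in(0,\varepsilon)$ and, with $Q(w)=T(w)+\eta+\langle\xi,w-z\rangle$,*

$$|\eta|\le Kr^s,\qquad|\xi|\le Kr^{s-1},\tag{2.1}$$

$$Q(w)+Kr^{s-\theta}|w-z|^\theta\ge0\quad\text{for all }w\in C\text{ with }|w-z|\le r/2,\tag{2.2}$$

$$\varepsilon Q(z)+h_0(z)<0.\tag{2.3}$$

*Proof.* Suppose that the penalty is not exact for some $G\in\mathrm{Lip}^s$ with $\inf_CG=0$. Choose $z^j\in D$ with $G(z^j)+jh_0(z^j)<0$. Then $h_0(z^j)>0$ and $h_0(z^j)\to0$. Along a subsequence, $z^j\to z^0\in D$ and $z^j\ne z^0$.

Let $T$ be the Taylor polynomial of $G$ of degree $k$ at $z^0$, and let $R=G-T$. On bounded sets,

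$$|R(w)|\le K|w-z^0|^s,\qquad|\nabla R(w)|\le K|w-z^0|^{s-1}.$$

The first estimate gives (a). For $z\in D\setminus\{z^0\}$, $r=|z-z^0|$ and $|w-z|\le r/2$ we also have

$$R(w)\le R(z)+\langle\nabla R(z),w-z\rangle+Kr^{s-\theta}|w-z|^\theta.$$

For $s\le2$ this follows from the Hölder continuity of $\nabla R$. For $s>2$ it follows from $\nabla^2R=O(r^{s-2})$ on this ball. Hence (b) holds with $z=z^j$ for large $j$, $\eta=R(z)$ and $\xi=\nabla R(z)$.

Conversely, assume (a) and (b). Take triples $(z^j,\eta_j,\xi^j)$ corresponding to numbers $\varepsilon_j\to0$, with $r_{j+1}<r_j/4$. Put $\rho_j=r_j/2$. The balls $z^j+\rho_jB$ are disjoint. Let $G_0$ be the function in (a), let $G_j$ be the function in (2.2) for the $j$-th triple, and set

$$G=G_0+\sum_j\chi_j\,(G_j-G_0).$$

With the unit vector $e^j=(z^j-z^0)/r_j$ we have

$$\rho_j^{-s}(G_j-G_0)(z^j+\rho_j\omega)=\rho_j^{-s}\eta_j+\rho_j^{1-s}\langle\xi^j,\omega\rangle+2^{s-\theta}K|\omega|^\theta-K|\omega+2e^j|^s.$$

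Both $|\cdot|^s$ and $|\cdot|^\theta$ belong to $\mathrm{Lip}^s$. By (2.1) and Lemma 2.1, $G\in\mathrm{Lip}^s$.

On the $j$-th ball $G$ is a pointwise convex combination of $G_0$ and $G_j$, and outside the balls it equals $G_0$. Therefore $G\ge0$ on $C$. But $G(z^j)+\varepsilon_j^{-1}h_0(z^j)<0$ by (2.3), so the penalty is not exact for $G$. ∎

**Remark 2.1.** If $h_0$ is continuous on $D$, then $(E_s)$ is equivalent to partial calmness at every local solution for every $G\in\mathrm{Lip}^s$. Indeed, the point $z^0$ in the first part of the proof is then a global solution at which partial calmness fails. Conversely, a local solution can be made global by adding to $G$ a nonnegative $C^\infty$ function that vanishes near this solution. All programs constructed in Sections 4 and 5 have continuous $h_0$, so the conclusions also apply to the local notion of [Ye, 1995].

## 3 Restrictions on the Critical Smoothness

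By (H) and the Tarski–Seidenberg theorem, $D$, $C$ and $h_0$ are semialgebraic. We use semialgebraic choice and the monotonicity theorem [van den Dries, 1998].

Let $\mathcal K$ be the real closed field of germs at $0^+$ of semialgebraic functions of $t$. The germ of the identity function is also denoted by $t$. A nonzero $a\in\mathcal K$ has the form $ct^\nu(1+o(1))$ with $c\ne0$ and $\nu\in\mathbb Q$. Put $\operatorname{ord}a=\nu$ and $\operatorname{lc}a=c$, with $\operatorname{ord}0=\infty$ and $\operatorname{lc}0=0$. Then $\mathcal K$ is a Henselian valued field with value group $\mathbb Q$, residue field $R$ and angular component $\operatorname{lc}$.

A set is called *definable* if it is given by a first-order formula without parameters in the fields $\mathcal K$ and $R$, the ordered group $\mathbb Q$, and the maps $\operatorname{ord}$ and $\operatorname{lc}$. The order of $\mathcal K$ is definable, since its nonnegative elements are the squares. A *linear condition* is a finite Boolean combination of affine inequalities with integer coefficients.

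The next lemma is the elimination of field quantifiers of [Pas, 1989, Theorem 4.1], combined with quantifier elimination in the ordered group $\mathbb Q$. See also [Allamigeon et al., 2020] for the real closed case.

**Lemma 3.1.** *Let $U\subset\mathcal K^d\times\mathbb Q^l$ be definable. Then $\mathcal K^d$ has a finite partition into definable sets $W$ with the following property. For each $W$ there exist integer polynomials $P_1,\dots,P_M$ without zeros on $W$ and a linear condition $\Phi_W$ such that, for $a\in W$,*

$$(a,\lambda)\in U\iff\Phi_W(\operatorname{ord}P_1(a),\dots,\operatorname{ord}P_M(a),\lambda).$$

**Lemma 3.2.** *Let $Z\subset\mathcal K^{d+1+e}$ and $U\subset\mathcal K^{d+1+e}\times\mathbb Q^2$ be definable, and let $\Pi\subset R^d$. Call $a\in Z$ admissible if $a=(p,t,\gamma)$ with $p\in\Pi$ and $\gamma\in\mathcal K^e$. Let $\Sigma$ be the set of all $s\in\mathbb Q$ for which some admissible $a$ satisfies*

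$$\lambda_2\ge s\lambda_1\quad\text{whenever }(a,\lambda)\in U.\tag{3.1}$$

*Then $\Sigma=\mathbb Q\cap\Sigma'$, where $\Sigma'$ is a finite union of intervals, possibly single points, whose finite endpoints are algebraic. If $\lambda_1=1$ for all $(a,\lambda)\in U$ with admissible $a$, these endpoints can be taken rational.*

*Proof.* Apply Lemma 3.1 to $U$. For each piece $W$ put $v_W(a)=(\operatorname{ord}P_i(a))_{i\le M}$, and let $V_W$ be the set of values of $v_W$ at admissible points of $W$.

We claim that $V_W$ is given by a linear condition. Apply Lemma 3.1 to the definable set

$$\{(p,\tau,v)\mid\exists\gamma:\ (p,\tau,\gamma)\in Z\cap W,\ v=v_W(p,\tau,\gamma)\}.$$

If $p$ is real and $P$ is an integer polynomial with $P(p,t)\ne0$, then $\operatorname{ord}P(p,t)\in\{0,\dots,\deg P\}$. Hence the fibers of this set over the points $(p,t)$, $p\in\Pi$, form a finite family of sets given by linear conditions. Their union is $V_W$, which proves the claim.

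A rational $s$ therefore belongs to $\Sigma$ if and only if, for some $W$,

$$\exists v\in V_W\ \ \forall\lambda\ \ \big(\Phi_W(v,\lambda)\Rightarrow\lambda_2\ge s\lambda_1\big).\tag{3.2}$$

For fixed rational $s$, all inequalities in (3.2) are linear with rational coefficients. By Fourier–Motzkin elimination, the truth of (3.2) is unchanged if $v$ and $\lambda$ range over the reals instead of the rationals.

Read over the reals with $s$ as a free variable, (3.2) is a formula of the ordered field $R$ with integer coefficients. The Tarski–Seidenberg theorem gives the first assertion.

Under the additional assumption we first replace $s\lambda_1$ by $s$. The inequalities are then linear jointly in $(s,v,\lambda)$, and Fourier–Motzkin elimination gives rational endpoints. ∎

**Theorem 3.1.** *Assume (H) and let $\sigma<\infty$. Then $\sigma$ is algebraic. If $\sigma>2$, then $\sigma$ is rational.*

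*Proof.* We may assume that $k<\sigma<k+1$ for an integer $k\ge1$. We express Theorem 2.1 in the form (3.1).

Let $p$ list the real coefficients in fixed semialgebraic descriptions of $D$, $C$ and the graph of $h_0$, followed by a point $z^0\in D$ and the coefficients of a polynomial $T$ of degree at most $k$. Let $\Pi$ be the set of all such $p$. For a vector $w$ of germs, $w\in C$ means that $w(t)\in C$ for all small $t>0$. This relation is definable in $(p,w)$, and the same applies to $D$ and $h_0$.

Let $\gamma=(z,\eta,\xi)$ consist of germs, and define $Q$ as in Theorem 2.1. The set $Z$ is given by

$$z\in D,\quad|z-z^0|=t,\quad Q(z)<0<h_0(z),\quad\operatorname{ord}h_0(z)>\operatorname{ord}Q(z).$$

The set $U$ attaches to $a=(p,t,\gamma)\in Z$ the following pairs, in which $1$ stands for $\operatorname{ord}t$:

1) $(1,\operatorname{ord}T(w))$ for each germ $w\in C$ with $|w-z^0|\le t$ and $T(w)<0$;

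2) $(1,\operatorname{ord}\eta)$ if $\eta\ne0$, and $(1,\operatorname{ord}(t|\xi|))$ if $\xi\ne0$;

3) for each germ $w\in C$ with $|w-z|\le t/2$ and $Q(w)<0$, the pair

$$\big(\operatorname{ord}|w-z|,\ \operatorname{ord}Q(w)\big)\ \text{ if }k=1,\qquad\Big(1,\ \operatorname{ord}\frac{t^2Q(w)}{|w-z|^2}\Big)\ \text{ if }k\ge2.$$

In 3) we have $w\ne z$, because $h_0(z)>0$. The sets $Z$ and $U$ are definable and do not depend on $s$. We show that, for rational $s\in(k,k+1)$, property $(E_s)$ fails if and only if $s\in\Sigma$.

Suppose that $(E_s)$ fails, and fix $z^0,T,K$ as in Theorem 2.1. Since $s$ is rational, condition (b) is semialgebraic. We can therefore choose $(z,\eta,\xi)$ as a semialgebraic function of $\varepsilon$. The positive function $r(\varepsilon)$ tends to $0$, so it is continuous and strictly increasing for small $\varepsilon$. Take $t=r$ as the new parameter.

Conditions (2.2) and (2.3) imply $z\notin C$. Together with (2.3) this gives $a\in Z$. Conditions (a), (2.1) and (2.2) give (3.1) for the pairs 1), 2) and 3), respectively. Thus $s\in\Sigma$.

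Conversely, let an admissible $a$ satisfy (3.1). The pairs 2) give (2.1) with $r=t$ for small $t$. Consider the semialgebraic function, with values in $[-\infty,\infty]$,

$$t\mapsto\sup\Big\{\frac{-Q_t(w)}{t^{s-\theta}|w-z(t)|^\theta}\ \Big|\ w\in C,\ |w-z(t)|\le t/2\Big\},$$

where $Q_t$ is $Q$ at the parameter value $t$. If this function is not bounded above near $0$, it tends to $+\infty$. Semialgebraic choice then gives a germ $w$ along which the quotient tends to $+\infty$. This contradicts (3.1) for the pairs 3). Hence (2.2) holds for some $K$ and all small $t$.

The same argument with the pairs 1) gives $T(w)\ge-Kt^s$ for $w\in C$, $|w-z^0|\le t$ and small $t$. Since $C$ is bounded, (a) follows after enlarging $K$. Finally, the definition of $Z$ gives (2.3) for each fixed $\varepsilon$ and all sufficiently small $t$. By Theorem 2.1, $(E_s)$ fails.

Thus $\Sigma$ contains every rational number of $(k,\sigma)$ and none of $(\sigma,k+1)$. Consequently $\sigma$ is an endpoint of one of the intervals in Lemma 3.2, and it is algebraic. If $k\ge2$, every pair has first coordinate $1$, so $\sigma$ is rational. ∎

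## 4 Programs with Prescribed Critical Smoothness

For $s<2$, condition (2.2) raises the distance $|w-z|$ to the power $s$, and this distance can take several independent scales. We use these scales to encode an eigenvalue problem.

**Lemma 4.1.** *Let $\alpha>1$ be algebraic of degree $l$. There exist finitely many pairs of vectors $\kappa^i,\nu^i\in\mathbb Z^l$ with $0<\kappa^i<\nu^i$, weights $\lambda_i\ge0$ with sum $1$, and a vector $\pi>0$ such that*

$$\sum_i\lambda_i(\nu^i-\alpha\kappa^i)=0,\qquad\langle\nu^i-\alpha\kappa^i,\pi\rangle=0\ \text{ for all }i.\tag{4.1}$$

*Proof.* The number $\alpha$ is a simple eigenvalue of the rational companion matrix $M$ of its minimal polynomial. Hence there exist real vectors $\beta,\pi$ with $M\beta=\alpha\beta$, $M^T\pi=\alpha\pi$ and $\langle\beta,\pi\rangle=1$.

Let $\mathbf 1=(1,\dots,1)$. Choose an invertible matrix $P$ that maps $\beta$ to $\mathbf 1$ and $\pi^\perp$ onto $\mathbf 1^\perp$. Then $P^{-T}\pi=\mathbf 1/l$. The inequalities $P\beta>0$ and $P^{-T}\pi>0$ persist for a nearby rational $P$. Replacing $M$ by $PMP^{-1}$, we may assume that $\beta>0$ and $\pi>0$.

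Since $0<\beta<M\beta$, the point $\beta$ lies in a simplex with rational vertices $\kappa^i$ satisfying $0<\kappa^i<M\kappa^i$. Let $\lambda_i$ be the barycentric coordinates of $\beta$, and put $\nu^i=M\kappa^i$. Then (4.1) holds. It remains to multiply all $\kappa^i,\nu^i$ by a common denominator. ∎

**Theorem 4.1.** *For every algebraic $\alpha\in(1,2]$ there exists a program satisfying (H), with $m=1$ and a lower level problem linear in $y$, for which $(E_s)$ holds if and only if $s\ge\alpha$.*

*Proof.* Take the vectors of Lemma 4.1. For $u\in[0,1]^l$ define the monomials

$$c=u_1\cdots u_l,\qquad d_i=u^{\kappa^i},\qquad A_i=u^{\nu^i-\mathbf 1}.$$

Choose an integer $L$ that is at least as large as every entry of every $\nu^i$ and satisfies $L(\alpha-1)\ge1$. Then

$$c^L\le A_i\le d_i\le c.$$

The leader chooses $x=(u,v)$, where $v$ has one coordinate for each index $i$, subject to

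$$0\le u\le\mathbf 1,\qquad v_iv_j=0\ \ (i\ne j),\qquad v_i(v_i^2-d_i^2)=0.$$

Thus $v=0$ or $v=\pm d_ie_i$, where $e_i$ is a coordinate vector. The follower solves

$$cy\to\min,\quad0\le y\le c,\quad v_i(y-A_i)=0\ \text{ for all }i,\quad(2y-c^L)\prod_i(d_i^2-v_i^2)\le0.$$

If $c=0$, then $v=0$ and $F(x)=\{0\}$. If $c>0$, then $F(u,0)=[0,c^L/2]$ and $F(u,\pm d_ie_i)=\{A_i\}$. Hence $C$ consists of the points

$$(u,0,0)\quad\text{and}\quad w_i^\pm=(u,\pm d_ie_i,A_i).$$

The remaining points of $D$ are $z=(u,0,y)$ with $0<y\le c^L/2$. At these points $h_0(z)=cy$.

*Property $(E_\alpha)$ holds.* Let $G\in\mathrm{Lip}^\alpha$ be nonnegative on $C$. Fix $K$ such that

$$G(w)\le G(z)+\langle\nabla G(z),w-z\rangle+K|w-z|^\alpha\quad\text{for }w,z\in D.\tag{4.2}$$

Let $z=(u,0,y)\in D$ satisfy $G(z)<0$, and put $\zeta=\partial_yG(z)$. Average (4.2) over $w=w_i^+$ and $w=w_i^-$. Since $|w_i^\pm-z|\le2d_i$, we obtain

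$$0\le\zeta(A_i-y)+4Kd_i^\alpha.$$

As $A_i-y\ge A_i/2$, this gives

$$\zeta\ge-8Kd_i^\alpha/A_i=-8Kc\,u^{\alpha\kappa^i-\nu^i}\quad\text{for every }i.$$

By (4.1), the numbers $u^{\alpha\kappa^i-\nu^i}$ have weighted geometric mean $1$. One of them is therefore at most $1$, and $\zeta\ge-8Kc$. Now apply (4.2) with $w=(u,0,0)$. Since $y^{\alpha-1}\le c$,

$$G(z)\ge\zeta y-Ky^\alpha\ge-9Kcy=-9Kh_0(z).$$

*Property $(E_s)$ fails for $1<s<\alpha$.* Choose $\delta>0$ smaller than $(2-s)\langle\mathbf 1,\pi\rangle$ and than all the numbers $(\alpha-s)\langle\kappa^i,\pi\rangle$. For small $t>0$ put

$$u(t)=(t^{\pi_1},\dots,t^{\pi_l}),\qquad\rho(t)=\tfrac12c(u(t)),\qquad R_t(u,v,y)=|v|^s-t^{-\delta}c(u(t))\,y.$$

On the ball $V_t=(u(t),0,0)+\rho(t)B$, each $u_j$ lies between $u_j(t)/2$ and $3u_j(t)/2$. By (4.1), at any point $w_i^\pm\in V_t$ we have

$$R_t\ge K^{-1}t^{s\langle\kappa^i,\pi\rangle}-Kt^{\alpha\langle\kappa^i,\pi\rangle-\delta}\ge0$$

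for small $t$. Also $R_t(u,0,0)=0$. Thus $R_t\ge0$ on $C\cap V_t$.

The rescaling of $R_t$ in Lemma 2.1 is $|v|^s-2t^{-\delta}\rho(t)^{2-s}y$. Its coefficient of $y$ is bounded by the choice of $\delta$. The balls $V_t$ shrink to the origin and their closures do not contain it, so we can choose $t_j\to0$ with disjoint $V_{t_j}$.

Then $G=\sum_j\chi_jR_{t_j}$ belongs to $\mathrm{Lip}^s$ and is nonnegative on $C$. At $(u(t_j),0,y)$ with sufficiently small $y>0$ we have $G=-t_j^{-\delta}h_0<0$. Hence the penalty is not exact for $G$. ∎

**Example 4.1.** Let $\alpha=(1+\sqrt5)/2$. The vectors

$$\kappa^1=(2,1),\qquad\nu^1=\kappa^2=(3,2),\qquad\nu^2=(5,3),\qquad\pi=(\alpha,1)$$

satisfy (4.1) with weights proportional to $(1,\alpha)$. Taking $L=5$, we obtain a program with integer coefficients, four leader variables and one follower variable whose critical smoothness is the golden ratio.

Above $2$ we use a different mechanism. The set $C$ will be a singular curve along which the relevant terms of a Taylor polynomial cannot cancel.

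**Theorem 4.2.** *For every rational $\alpha>2$ there exists a program satisfying (H), with $n=3$, $m=1$ and a lower level problem linear in $y$, for which $(E_s)$ holds if and only if $s\ge\alpha$.*

*Proof.* Put $k=\lceil\alpha\rceil-1$, and let $q$ be $k+1$ times the denominator of $\alpha$. Both $q$ and $q\alpha$ are multiples of $k+1$. In particular, $q\alpha>qk+k$. The constraints

$$0\le x\le\mathbf 1,\qquad x_2^q=x_1^{q(k+1)+1},\qquad x_3^q=x_1^{q(\alpha-1)}$$

define the curve $X$ consisting of the points

$$x(t)=\big(t^q,\ t^{q(k+1)+1},\ t^{q(\alpha-1)}\big),\qquad0\le t\le1.$$

The follower solves

$$x_3y\to\min,\qquad0\le y\le2x_1,\qquad0\le x_1^ky-x_2\le x_1^{2k+1}.$$

Therefore

$$F(x(t))=[t^{q+1},\,t^{q+1}+t^{q(k+1)}],\qquad h_0=t^{q(\alpha-1)}(y-t^{q+1}).$$

On the segment $D_t=\{x(t)\}\times F(x(t))$ we have $|z|=t^q(1+o(1))$ as $t\to0$.

*Property $(E_\alpha)$ holds.* Let $G\in\mathrm{Lip}^\alpha$ be nonnegative on $C$, and let $T$ be its Taylor polynomial of degree $k$ at $0$. Put $T_0(x_1,y)=T(x_1,0,0,y)$ and $b=\partial_{x_3}G(0)$. On $D_t$, the quantities $x_2$, $x_3|z|$ and $y-t^{q+1}$ are $O(t^{q\alpha})$. Hence, uniformly on $D_t$,

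$$G=P(t)+O(t^{q\alpha}),\qquad\partial_yG=\partial_yT_0+O(t^{q(\alpha-1)}),\tag{4.3}$$

where $P(t)=T_0(t^q,t^{q+1})+bt^{q(\alpha-1)}$.

If $T_0$ does not depend on $y$, integration of the second estimate along $D_t$ gives $G\ge-Kh_0$ on $D$.

Suppose that $T_0$ depends on $y$. Its monomial $x_1^iy^j$, with $i+j\le k$, contributes the exponent $q(i+j)+j$ to $P$. These exponents are distinct and less than $q\alpha$. For $j\ge1$ the exponent is not a multiple of $k+1$, so it also differs from $q(\alpha-1)$. Thus $P$ is a nonzero polynomial of degree less than $q\alpha$.

Since $G\ge0$ at the lower end of $D_t$, the lowest nonzero coefficient of $P$ is positive. By (4.3), there is $t_0>0$ such that $G>0$ on all of $D_t$ for $0<t<t_0$. For $t\ge t_0$, Lipschitz continuity gives $G\ge-Kh_0$. Finally, $D_0\subset C$. This proves $(E_\alpha)$.

*Property $(E_s)$ fails for $2<s<\alpha$.* We apply Theorem 2.1 with $z^0=0$ and $T=0$. Let $z$ be the upper end of $D_t$, and let $r=|z|$. The function $\psi(x,y)=x_1^{1+1/q}-y$ vanishes on $C$. For small $t$ we have $x_1\ge r/3$ on the ball $|w-z|\le r/2$, so $\nabla\psi=O(1)$ and $\nabla^2\psi=O(1/r)$ there.

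Put $\eta=r^{s-1}\psi(z)=-r^{s-1}t^{q(k+1)}$ and $\xi=r^{s-1}\nabla\psi(z)$. Then (2.1) holds, and Taylor's formula for $\psi$ gives (2.2), with $K$ independent of $t$. Moreover,

$$Q(z)/h_0(z)=-r^{s-1}t^{-q(\alpha-1)}\to-\infty\quad\text{as }t\to0.$$

This gives (2.3). ∎

**Theorem 4.3.** *The critical smoothness of programs satisfying (H) takes exactly the values (1.5). Each value is attained by a program with integer coefficients, $m=1$ and a lower level problem linear in $y$, for which $S$ is single-valued and continuous on $X$.*

*Proof.* Theorem 3.1 excludes all other values. Theorems 4.1 and 4.2 give the finite values greater than $1$.

For the remaining two values take $X=[0,1]$. The lower level problem $\min\{y\mid0\le y\le1\}$ has $d(z,C)=h_0(z)$, so $\sigma=1$. For $\min\{xy\mid0\le y\le x\}$ the penalty is not exact for $G=-y$, so $\sigma=\infty$.

In each construction $S(x)$ is a single point for every $x\in X$, and the graph $C$ is compact. Hence $S$ is continuous on $X$. ∎

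## 5 Programs with a Constant Constraint Matrix

Consider now the lower level problem

$$x_1y\to\min,\qquad-b(x)\le y\le b(x),\tag{5.1}$$

where $0\le b(x)\le|x_1|$ on $X$. We assume that $X$ and $b$ are invariant under $x_1\mapsto-x_1$. This problem differs from (1.4) only in its cost coefficient. Its solution is $y=-\operatorname{sgn}(x_1)b(x)$.

**Lemma 5.1.** *Let $G\in\mathrm{Lip}^2$ be nonnegative on $C$, and put $g(x)=G(x,b(x))$. Then, on $X$,*

$$g(x)\ge0\ \text{ if }x_1\le0,\qquad g(x)\ge-Kb(x)\ \text{ for all }x.\tag{5.2}$$

*If, in addition, there is a constant $K$ such that*

$$g(x)\ge-Kx_1b(x)\quad\text{for all }x\in X\text{ with sufficiently small }x_1>0,\tag{5.3}$$

*then $G+\mu h_0\ge0$ on $D\cap\{x_1\ge0\}$ for some $\mu>0$.*

*Proof.* Inequalities (5.2) follow from the form of $C$ and the Lipschitz continuity of $G$. By (5.2), estimate (5.3) extends to all $x\in X$ with $x_1>0$ after enlarging $K$.

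Let $x_1>0$ and $y=(2\tau-1)b$, where $b=b(x)$ and $\tau\in[0,1]$. Then $h_0=2\tau x_1b$. Since $\nabla G$ is Lipschitz on bounded sets and $b\le x_1$,

$$G(x,y)\ge(1-\tau)G(x,-b)+\tau g(x)-K\tau(1-\tau)b^2\ge-2K\tau x_1b=-Kh_0.$$

The points of $D$ with $x_1=0$ belong to $C$. ∎

The problem is invariant under $(x_1,y)\mapsto(-x_1,-y)$, and so are the classes of objectives considered below. To prove exactness for such a class, it therefore suffices to verify (5.3) for all its members that are nonnegative on $C$.

**Theorem 5.1.** *Let $k\ge2$ be even, $X=[-1,1]$ and $b(x)=x^k$ in (5.1). Then $(E_s)$ holds if and only if $s\ge k+1$.*

*Proof.* Let $G\in\mathrm{Lip}^{k+1}$ be nonnegative on $C$. Then $g(x)=P(x)+O(|x|^{k+1})$ with $\deg P\le k$. If $P=0$, we have (5.3).

Otherwise let $cx^j$ be the lowest term of $P$. If $j$ were odd, then $j<k$, and the two inequalities (5.2) would give $c<0$ and $c>0$. Thus $j$ is even and $c>0$. Hence $g\ge0$ near $0$, and (5.3) holds again.

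For $k<s<k+1$ take $G=x^k-y-\max\{x,0\}^s\in\mathrm{Lip}^s$. On $C$ it equals $0$ for $x\le0$ and $2x^k-x^s\ge0$ for $x>0$. At $(x,x^k)$ with $x>0$ we have $G=-x^s$ and $h_0=2x^{k+1}$. So the penalty is not exact. ∎

**Remark 5.1.** Let $n\ge2$, let $X$ be given by $|x_1|\le1$ and $x_{j+1}=x_j^2$ for $j<n$, and take $b=x_n$. Parametrizing $X$ by $x_1$ reduces this program to Theorem 5.1 with $k=2^{n-1}$. Thus quadratic data can have critical smoothness $2^{n-1}+1$.

**Remark 5.2.** The $C^{k-1}$ change of variable $y\mapsto y+\operatorname{sgn}(x)x^k$ carries $D$ and $h_0$ of Theorem 5.1 to those of the lower level problem $\min\{xy\mid xy\ge0,\ |y|\le2x^k\}$. For the latter, $C=[-1,1]\times\{0\}$ and the penalty is not exact for $G=-y$. Therefore no condition on $(D,h_0)$ that is invariant under $C^r$ changes of variables, for some fixed finite $r$, characterizes exactness for all $C^\infty$ objectives.

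**Theorem 5.2.** *Let $X=\{x\in R^2\mid x_2^2\le x_1^2\le1\}$ and $b(x)=x_2^2$ in (5.1). Then the penalty is exact for every real analytic $G$, but it is not exact for some $G\in C^\infty$.*

*Proof.* Write $x=(u,v)$. Let $G$ be analytic and nonnegative on $C$. If $g(0,0)>0$, then (5.3) is immediate, so assume $g(0,0)=0$. Near the origin write

$$g(u,v)=p_0(u)+p_1(u)v+p_2(u,v)v^2$$

with analytic $p_0,p_1,p_2$. By (5.2), $p_0\ge0$ on both sides of $0$. Hence $p_0(u)=O(u^2)$.

Let $u>0$ be small, $|v|\le u$ and $g(u,v)<0$. We first show that

$$p_0(u)+|p_1(u)v|=O(v^2).\tag{5.4}$$

By (5.2), $p_0+p_1v=O(v^2)$, so it suffices to bound $p_0$. If $|v|>u/2$, use $p_0=O(u^2)$. Otherwise $(u,2v)\in X$, and (5.2) gives $p_0+2p_1v\ge-Kv^2$. Then

$$0\le p_0=2(p_0+p_1v)-(p_0+2p_1v)\le Kv^2.$$

This proves (5.4).

An analytic germ is either zero or has a leading term, and the leading term of $p_0$ has even degree. Hence there is a fixed sign $\epsilon$ such that

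$$p_0(-u)=p_0(u)(1+O(u)),\qquad p_1(-u)=\epsilon p_1(u)(1+O(u)).$$

Also $p_2(-u,\epsilon v)=p_2(u,v)+O(u)$. From (5.2) and (5.4) we obtain

$$0\le g(-u,\epsilon v)=g(u,v)+O(uv^2).$$

This is (5.3), and the first assertion follows.

Now let $\psi(u)=e^{-1/u}$ for $u>0$ and $\psi(u)=0$ for $u\le0$. Consider the $C^\infty$ function

$$G=v^2-y-4\psi(u)v+2\psi(u)^2.$$

On $C$ it equals $0$ for $u\le0$ and $2(v-\psi(u))^2$ for $u>0$, so the origin is a global solution. For $0<u\le1$ the point $(u,\psi(u),\psi(u)^2)$ belongs to $D$. At this point

$$G+\mu h_0=2\psi(u)^2(\mu u-1),$$

which is negative for $u<1/\mu$. Thus no penalty parameter is sufficient. ∎

We do not know whether, under (H), exactness for all $C^\infty$ objectives implies $\sigma<\infty$.
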